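# A Single Multiplier for All Orders Below Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a minimization problem on a normed space with $k$ equality and inequality constraints, the data being four times differentiable at a local solution. Without any constraint qualification, we show that one Fritz John multiplier satisfies necessary conditions of all real orders below four at once. The conditions hold in each finite dimensional subspace of a fixed subspace whose codimension is bounded in terms of $k$ alone. They already follow from minimality up to order $4-2^{-k}$, and in general from no lower order. At order four no such rule exists, even for one constraint. The proof rests on an open mapping theorem of non-integer order.

**Key words.** abnormal problems, higher-order optimality conditions, multipliers, open mapping theorem

**AMS subject classifications.** 49K27, 90C30, 90C46, 14P10

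## 1. Introduction

Necessary conditions beyond the first order usually attach a different multiplier to each direction or arc; see [6], [15], and the related Lyusternik theorem of [16]. Penot [17] proposed to study variations whose order is not prescribed and need not be an integer. He also revisited the unconstrained conditions of orders three and four of Dedieu and Janin [12, 13]. His rule for mathematical programs [17, Thm. 30] involves second derivatives only, requires a constraint qualification, and uses a multiplier that depends on the variation. This suggests a question: up to which real order can one multiplier serve for all variations, when no constraint qualification holds?

At order two, the answer is the index theorem of Agrachev and Sarychev [1, 2] and of Arutyunov [4, 5]. With $k$ constraints, some Fritz John multiplier makes the Hessian of the Lagrangian nonnegative on a subspace of codimension at most $k$. The closest higher-order results known to us are the open mapping theorems of Boarotto, Monti, and Palmurella [8] and of Boarotto, Monti, and Socionovo [9]. They yield multiplier conditions in corank one. In higher corank they assume a regular zero or a regular differential, and [8] points out the lack of a criterion comparable to the index.

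We show that the principle behind the index theorem extends to every order below four, and no further. Let $0$ be a local solution of a problem with $k$ constraints and data four times differentiable at $0$. We find a multiplier, with Lagrangian $L$, and a closed subspace $Y$ of codimension at most $2^{24(k+1)}$ with the following property. For each finite dimensional subspace $E\subset Y$ and each $\varepsilon>0$ there is $c>0$ such that

$$L(x)-L(0)\ge-\varepsilon\operatorname{res}(x)-c\|x\|^4\qquad\text{for }x\in E\text{ near }0.$$

The residual $\operatorname{res}(x)$ is at most the violation of the constraints plus the increase of the objective. For this conclusion it is enough that $0$ be a minimizer up to order $4-2^{-k}$. Both exponents, $4-2^{-k}$ and $4$, are sharp.

The difficulty lies strictly between orders three and four. There the quadratic and cubic terms can cancel at many scales along an arc, and the number of terms of the arc is not bounded in advance. In section 2 we replace arcs by weighted families of subspaces and show that finitely many weights suffice, whatever the dimension. Section 3 provides regular zeros for systems of quadratic and cubic forms. These two tools give the open mapping theorem of section 4. Section 5 contains the multiplier rule, a converse, and the examples proving sharpness. Further comparisons are made in section 6.

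All spaces are real, and $|\cdot|$ denotes a Euclidean or Hilbert norm. We identify $\lambda\in\mathbb R^p$ with a linear form and write $\lambda y$ for its value at $y$. The *index* $\operatorname{ind}q$ of a quadratic form is the supremum of the dimensions of the subspaces on which $q$ is negative definite. A continuous form of finite index $i$ is nonnegative on a closed subspace of codimension $i$. We often use the fact that the zeros of a nonnegative quadratic form constitute its kernel. For semialgebraic dimension and the analytic curve selection lemma we refer to [10].

## 2. Balanced families of subspaces

Let $X$ be a normed space, and let $Q:X^2\to\mathbb R^p$ and $C:X^3\to\mathbb R^p$ be continuous, symmetric, and multilinear. We write $Q(x):=Q(x,x)$, $C(x):=C(x,x,x)$, and

$$P(x):=Q(x)+C(x),\qquad m_p:=4-2^{1-p}.$$

When the arguments of $Q$ or $C$ are subspaces, we mean the linear span of the values.

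Fix $h\in\,]1,2]$. A *weighted family* in a subspace $Y$ is a family $(X_a)_{a\in[1,h]}$ of subspaces of $Y$ whose *support* $\{a:X_a\ne\{0\}\}$ is finite. One may think of $X_a$ as the directions of displacements of size $t^a$.

A *type* $\tau$ is a nondecreasing pair $(a,a')$ or triple $(a,a',a'')$ in $[1,h]$. Its *weight* $|\tau|$ is the sum of its entries. We set $S_\tau:=Q(X_a,X_{a'})$ or $S_\tau:=C(X_a,X_{a'},X_{a''})$ accordingly, and

$$W^-(b):=\sum_{|\tau|<b}S_\tau,\qquad W(b):=\sum_{|\tau|\le b,\ \tau\ne(b/2,\,b/2)}S_\tau .$$

Thus $W^-(b)\subset W(b)\subset W^-(b')$ for $b<b'$.

**Definition 1.** *A weighted family is* balanced *if for every $a\in[1,h[$ and every $\mu\in W(2a)^\perp$,*

$$\mu Q\ge0\text{ on }X_a\quad\Longrightarrow\quad\mu Q=0\text{ on }X_a. \tag{1}$$

Arcs along which $P$ is small produce such families.

**Lemma 2.** *Let $\gamma(t)=\sum_{j\ge\kappa}t^jv_j$, with $\kappa\ge1$, be an analytic arc in a finite dimensional subspace of $Y$. Suppose $P(\gamma(t))=O(t^M)$ for an integer $M$ with $3\kappa\le M\le2h\kappa$. Then there is a balanced family in $Y$ for which the coefficient of $t^M$ in $C(\gamma(t))$ lies in $W(2h)$, and even in $W^-(2h)$ if $M<2h\kappa$.*

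*Proof.* Let $\ell(j):=1+\theta(j-\kappa)$, where $\theta$ is chosen so that $\ell(M/2)=h$. Then $\theta\kappa\ge1$, with strict inequality if $M<2h\kappa$. For $\kappa\le j\le M$ put $a_j:=\min(\ell(j),h)$, and let $X_a$ be the span of the $v_j$ with $a_j=a$. We have

$$\begin{aligned}a_i+a_{i'}&\le2\ell(n/2)&&\text{if }i+i'=n,\\ a_i+a_{i'}+a_{i''}&\le2\ell(n/2)+1-\theta\kappa&&\text{if }i+i'+i''=n.\end{aligned}\tag{2}$$

If $a_j<h$, then $2j<M$ and $X_{a_j}=\mathbb Rv_j$. The coefficient of $t^{2j}$ in $P(\gamma(t))$ is zero. By (2), all its terms other than $Q(v_j)$ lie in $W(2a_j)$. Hence $Q(v_j)\in W(2a_j)$, which gives (1). The assertion about $C(\gamma(t))$ follows from (2) with $n=M$. ∎

The next result is the reason why our bounds do not depend on the dimension.

**Proposition 3.** *There is a set $A\subset[1,h]$, depending only on $p$ and $h$, containing $1$ and $h$, and having at most $8^p$ elements, with the following property. For every balanced family in $Y$ there is a balanced family in $Y$ with support in $A$ whose spaces $W'(b)$ satisfy*

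$$W(b)\subset W'(b)\ \text{ for all }b,\qquad\text{and}\qquad W^-(4)\subset W'(m_p)\ \text{ if }h=2 .$$

*Proof.* Let $E_1,\dots,E_n$ be the nonzero members of the given family, with weights $a_1^0,\dots,a_n^0$. To each $\mathbf a\in\prod_i[1,a_i^0]$ associate the family $X^{\mathbf a}_a:=\sum_{a_i=a}E_i$, with spaces $W^{\mathbf a}(b)$. Let $\mathcal B$ be the nonempty set of those $\mathbf a$ for which this family is balanced.

*Step 1: $\mathcal B$ is closed.* Let $\mathbf a\in\operatorname{cl}\mathcal B$. Consider the strict inequalities satisfied by $\mathbf a$ between two sums of two or three coordinates (repetitions allowed), or between a coordinate and $h$. Choose $\tilde{\mathbf a}\in\mathcal B$ so close to $\mathbf a$ that it satisfies all of them.

Suppose (1) fails for $\mathbf a$, with some $a<h$ and $\mu$. Put $J:=\{i:a_i=a\}$. Among the $j\in J$ such that $\mu Q$ does not vanish on $E_j$, choose one with $\tilde a_j$ minimal. If $i\in J$ and $\tilde a_i<\tilde a_j$, then $E_i$ lies in the kernel of the restriction of $\mu Q$ to $X_a^{\mathbf a}$.

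The space $W^{\tilde{\mathbf a}}(2\tilde a_j)$ is spanned by the spaces

- $C(E_i,E_{i'},E_{i''})$ with $\tilde a_i+\tilde a_{i'}+\tilde a_{i''}\le2\tilde a_j$;
- $Q(E_i,E_{i'})$ with $\tilde a_i+\tilde a_{i'}\le2\tilde a_j$ and $\tilde a_i<\tilde a_j$.

The corresponding sums of coordinates of $\mathbf a$ are at most $2a$. So each of these spaces lies in $W^{\mathbf a}(2a)$, except possibly $Q(E_i,E_{i'})$ with $i,i'\in J$. In that case $\mu$ annihilates it by the choice of $j$. Thus $\mu\in W^{\tilde{\mathbf a}}(2\tilde a_j)^\perp$. Since $\tilde a_j<h$ and $E_j\subset X^{\tilde{\mathbf a}}_{\tilde a_j}\subset X_a^{\mathbf a}$, this contradicts $\tilde{\mathbf a}\in\mathcal B$.

*Step 2: minimal weights.* Choose $\mathbf a\in\mathcal B$ minimizing $\sum_ia_i$, and use primes for the associated family. Weights have only been lowered, so $W(b)\subset W'(b)$ and $W^-(b)\subset W'^-(b)$. Let $D$ be the set of values of the $a_i$ in $]1,h[$, and let $d$ be its cardinality.

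Take $a\in D$ and replace this weight by $a-\delta$, with $\delta>0$ small. By minimality the new family is not balanced. Condition (1) persists at the other weights, because the spaces $W(\cdot)$ can only grow. So it fails at $a-\delta$. The new space $W(2a-2\delta)$ contains $W'^-(2a)$. Hence some $\mu\in W'^-(2a)^\perp$ makes $\mu Q$ nonnegative and nonzero on $X'_a$. The primed family being balanced, $\mu$ does not annihilate $W'(2a)$. Therefore

$$W'^-(2a)\subsetneq W'(2a)\qquad(a\in D). \tag{3}$$

It follows that $d\le p$. It also follows that for each $a\in D$ there is a type $\tau(a)\ne(a,a)$ of weight $2a$ with entries in $D\cup\{1,h\}$.

*Step 3: a linear system.* Put $\alpha_a:=a-1>0$ for $a\in D$. The equations $|\tau(a)|=2a$ read

$$(2I-B)\alpha=e+(h-1)e'.$$

Here $B_{aa'}$ counts the occurrences of $a'$ in $\tau(a)$, and $e'_a$ counts those of $h$. The number $e_a$ is $1$ if $\tau(a)$ is a triple and $0$ otherwise.

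We claim that the spectral radius of $B$ is less than $2$. Otherwise, take a complex eigenvector $z$ for an eigenvalue of modulus at least $2$, normalized by $\max_a|z_a|/\alpha_a=1$. Let $a$ be the largest index attaining this maximum. Then

$$2\alpha_a\le\sum_{a'}B_{aa'}|z_{a'}|\le(B\alpha)_a\le2\alpha_a .$$

Equality forces $e_a=e'_a=0$. So $\tau(a)=(a',a'')$ with $a'<a<a''<h$. Equality also forces $|z_{a''}|=\alpha_{a''}$, contrary to the choice of $a$.

Consequently $(2I-B)^{-1}$ has nonnegative entries, and

$$\Delta:=\det(2I-B)=2^d\exp\Big(-\sum_{j\ge1}\tfrac1j\operatorname{tr}\big((B/2)^j\big)\Big)$$

is an integer in $[1,2^d]$; we set $\Delta:=1$ if $d=0$. By Cramer's rule, $\alpha_a=(i+j(h-1))/\Delta$ with integers $i,j\ge0$. Since $\alpha_a<h-1\le1$, we have $i,j<\Delta$. We may therefore take for $A$ the set consisting of $h$ and of the numbers in $[1,h]$ of the form

$$1+\frac{i+j(h-1)}{\Delta}\qquad\text{with integers }0\le i,j<\Delta\le2^p.$$

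It has at most $1+\sum_{\Delta\le2^p}\Delta^2\le8^p$ elements.

Finally let $h=2$. All weights of the primed family are then multiples of $1/\Delta$. Suppose $d\le p-1$, and let $S'_\tau\neq\{0\}$ with $|\tau|<4$. Then $|\tau|\le4-1/\Delta\le m_p$, and $|\tau|\le4-2/\Delta<m_p$ if $\tau$ has the form $(a,a)$. So $W'^-(4)\subset W'(m_p)$. If instead $d=p$, then (3) gives $W'(2\max D)=\mathbb R^p$, and $2\max D\le4-2/\Delta\le m_p$. ∎

For a closed subspace $Y$, let $(X_a(Y))$ be the memberwise sum of all balanced families in $Y$ with support in $A$. This family is balanced, since a nonnegative quadratic form vanishing on each summand vanishes on their sum. It increases with $Y$. We denote the associated spaces by $S_\tau(Y)$ and $W_Y(b)$.

From now on we fix $m\in[3,4[$ and take

$$h:=m/2\ \text{ if }m<m_p,\qquad h:=2\ \text{ if }m\ge m_p.$$

**Proposition 4.** *Let $\lambda\in W_Y(m)^\perp$, let $E\subset Y$ be a finite dimensional subspace, and let $\varepsilon>0$. Then*

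$$|\lambda C(x)|\le\varepsilon|P(x)|+\varepsilon\|x\|^m\qquad\text{for }x\in E\text{ near }0. \tag{4}$$

*If $m\ge m_p$, there is $c>0$ such that*

$$|\lambda C(x)|\le\varepsilon|P(x)|+c\|x\|^4\qquad\text{for }x\in E\text{ near }0. \tag{5}$$

*Proof.* Since (5) implies (4), we prove (4) when $m<m_p$ and (5) when $m\ge m_p$. Give $E$ a Euclidean norm and put

$$\Omega:=\{x\in E:|\lambda C(x)|\ge\varepsilon|P(x)|\}.$$

If the assertion fails, there are points $x_n\to0$ in $\Omega$ with $|\lambda C(x_n)|>\varepsilon\|x_n\|^m$ in the first case, and $|\lambda C(x_n)|>n\|x_n\|^4$ in the second.

Let $\Gamma$ be the set of $x\in\Omega$ with $\lambda C(x)\ne0$ that maximize $|\lambda C|$ on $\{x'\in\Omega:|x'|=|x|\}$. It is semialgebraic and $0\in\operatorname{cl}\Gamma$. Curve selection gives an analytic arc $\gamma$ with $\gamma(0)=0$ and $\gamma(t)\in\Gamma$ for small $t>0$. Let $\kappa$ and $M$ be the orders of vanishing of $\gamma$ and of $\lambda C\circ\gamma$. Then $M\ge3\kappa$ and $P(\gamma(t))=O(t^M)$.

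Since $|\gamma(t)|$ takes all small positive values, the definition of $\Gamma$ gives $|\lambda C(x_n)|=O(\|x_n\|^{M/\kappa})$. Thus $M\le m\kappa$ in the first case and $M<4\kappa$ in the second. In both cases, Lemma 2 and Proposition 3 show that the coefficient of $t^M$ in $C(\gamma(t))$ lies in $W_Y(m)$. So $\lambda$ annihilates it, contrary to the definition of $M$. ∎

## 3. Regular zeros of quadratic and cubic maps

For $s=0$ the next lemma is the regular zero lemma of the second-order theory [1, Chap. 20]. Its cubic part uses two ideas from the arithmetic of forms. Systems of odd degree in many variables have nontrivial zeros, as in [7]. A cubic form with a large singular locus vanishes on a large subspace, as in [11, 18].

**Lemma 5.** *Let $E$ be a normed space. Let $\Phi_2:E\to\mathbb R^r$ and $\Phi_3:E\to\mathbb R^s$ be continuous homogeneous polynomial maps of degrees two and three, and put $n:=r+s$. Suppose that*

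(a) *$\operatorname{ind}\mu\Phi_2\ge n$ for every $\mu\ne0$;*

(b) *for no $\nu\neq0$ does $\nu\Phi_3$ vanish on a closed subspace of codimension less than $2n$.*

*Then $\Phi:=(\Phi_2,\Phi_3)$ has a zero at which its derivative is onto. In particular, $\Phi$ has a continuous right inverse near $0\in\mathbb R^n$ with values in a subspace of dimension at most $n+1$.*

*Proof.* We may assume $n\ge1$. The last assertion follows from the first by the inverse function theorem.

*Step 1: reduction to finite dimension.* By compactness of the unit sphere, (a) holds on some finite dimensional subspace. Suppose (b) fails on every finite dimensional subspace $V$, with a unit vector $\nu_V$ and a subspace $H_V\subset V$. Take an ultrafilter on the directed set of these $V$ that contains all tails. Put $\nu:=\lim\nu_V$. For each finite dimensional $V'$, put $H(V'):=\lim(H_V\cap V')$, the limit being taken in the union of the Grassmannians of $V'$.

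The spaces $H(V')$ increase with $V'$ and have codimension less than $2n$ in $V'$, and $\nu\Phi_3$ vanishes on them. Their union is thus a subspace of codimension less than $2n$ in $E$, and its closure contradicts (b). Both hypotheses pass to larger subspaces, so we may assume that $E$ is a Euclidean space.

*Step 2: the singular set.* Let $\Sigma$ be the set of points where $\Phi'$ is not onto. It is the union, over unit vectors $(\mu,\nu)$, of the critical sets of $\varphi:=\mu\Phi_2+\nu\Phi_3$. We show that each of these sets has codimension at least $2n$.

If $\nu=0$, the form $\varphi$ has rank at least $2n$, by (a) applied to $\pm\mu$. If $\nu\ne0$, let $x(t)$ be a smooth curve in the critical set. Then $\varphi''(x)(\dot x,\cdot)=0$. Differentiating again and evaluating at $\dot x$ gives $\nu\Phi_3(\dot x)=0$. So $\nu\Phi_3$ vanishes on the tangent spaces of every submanifold of the critical set, and (b) applies.

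The unit vectors $(\mu,\nu)$ form a set of dimension $n-1$. Hence $\Sigma$ has codimension at least $n+1$.

*Step 3: a zero outside $\Sigma$.* Let $N_\mu$ be the negative part of the symmetric matrix of $\mu\Phi_2$. It is continuous and semialgebraic in $\mu$. For $\mu\ne0$ it has rank at least $n$, and $\mu\Phi_2$ is negative definite on its range. Let $\mathbb B$ be the closed unit ball of $\mathbb R^r$ and $\mathbb S$ the unit sphere of $\mathbb R^{s+1}$.

For fixed $(\mu,\xi)\in\partial\mathbb B\times\mathbb S$, the linear maps $T:\mathbb R^{s+1}\to E$ with $N_\mu T\xi=0$ form a set of codimension at least $n$. These parameters form a set of dimension at most $n-1$. So some $T$ satisfies $N_\mu T\xi\ne0$ on all of $\partial\mathbb B\times\mathbb S$. Likewise, since $\mathbb B\times\mathbb S$ has dimension $n$, there are arbitrarily small linear maps $T'$ such that

$$x(\mu,\xi):=N_\mu T\xi+T'\xi\notin\Sigma\qquad\text{for all }(\mu,\xi)\in\mathbb B\times\mathbb S.$$

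For $T'$ small enough we also have $\mu\Phi_2(x(\mu,\xi))<0$ when $|\mu|=1$.

The map $\Phi_2\circ x$ is even in $\xi$, and $\Phi_3\circ x$ is odd. Together they define a section of a vector bundle of rank $n$ over the compact $n$-manifold $\mathbb B\times\mathbb{RP}^s$. The linear homotopy from this section to $(-\mu,\xi_1,\dots,\xi_s)$ has no zero on the boundary. The latter section has exactly one zero, which is transversal. By homotopy invariance of the intersection number modulo $2$ [14, Chap. 5], $\Phi\circ x$ has a zero. ∎

## 4. An open mapping theorem of non-integer order

We say that a map $G$ is *open of order $m$* at $0$ if there is $c>0$ such that $B(0,c\rho^m)\subset G(B(0,\rho))$ for all small $\rho>0$.

**Theorem 6.** *Let $m\in[3,4[$. Let $G$ be a continuous map from a neighborhood of $0$ in a normed space $X$ into $\mathbb R^p$, with $G(x)=Q(x)+C(x)+o(\|x\|^m)$, where $Q$ and $C$ are as in section 2. Then at least one of the following holds.*

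(I) *$G$ is open of order $m$ at $0$.*

(II) *There are a unit vector $\lambda$ with $\operatorname{ind}\lambda Q<p$ and a closed subspace $Y$ of codimension at most $2^{23p}$ on which $\lambda Q\ge0$, such that (4) holds for every finite dimensional subspace $E\subset Y$ and every $\varepsilon>0$. If $m\ge4-2^{1-p}$, then (5) holds as well, with $c$ depending on $E$ and $\varepsilon$.*

*Proof. Step 1: stabilization.* Let $\mathcal T$ be the set of types $\tau\ne(m/2,m/2)$ with entries in $A$ and $|\tau|\le m$. It has at most $8^{3p}$ elements. Put

$$n_0:=p\,8^{3p},\qquad n_1:=p(p+1)+2n_08^p.$$

Starting from $X$, pass to a closed subspace of relative codimension at most $n_1$ whenever this lowers $\sum_{\tau\in\mathcal T}\dim S_\tau(\cdot)$. After at most $n_0$ steps we reach a closed subspace $Y_0$, of codimension at most $n_0n_1$, such that

$$S_\tau(Y)=S_\tau(Y_0)=:S_\tau\qquad(\tau\in\mathcal T) \tag{6}$$

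for every closed subspace $Y$ of codimension at most $n_1$ in $Y_0$. Put $W:=W_{Y_0}(m)=\sum_{\tau\in\mathcal T}S_\tau$.

Suppose some unit vector $\lambda\in W^\perp$ has $\operatorname{ind}\lambda Q<p$. Let $Y$ be a closed subspace of codimension less than $p$ in $Y_0$ on which $\lambda Q\ge0$. Since $n_0n_1+p\le3p^28^{7p}\le2^{23p}$, Proposition 4 gives (II). We therefore assume that $\operatorname{ind}\lambda Q\ge p$ for all nonzero $\lambda\in W^\perp$, and we prove (I).

*Step 2: control of $W^\perp$.* Let $\pi$ be the orthogonal projection onto $W^\perp$. Lemma 5, with $s=0$, gives a subspace $U\subset X$ of dimension at most $p+1$ and a continuous map $u$ with values in $U$ such that

$$\pi Q(u(z'))=z'\qquad\text{for }z'\in W^\perp\text{ near }0.$$

Put $Y_1:=\{x\in Y_0:Q(x,U)=\{0\}\}$. Its codimension in $Y_0$ is at most $p(p+1)$.

*Step 3: independent control of the types.* For $\tau=(a,a)\in\mathcal T$ we have $a<m/2\le h$. Put $V_a:=W_{Y_0}(2a)$. Choose a complement $Z_\tau$ of $S_\tau\cap V_a$ in $S_\tau$, and let $\pi_\tau:S_\tau\to Z_\tau$ be the associated projection. For all other $\tau\in\mathcal T$, put $Z_\tau:=S_\tau$ and let $\pi_\tau$ be the identity. Set

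$$Z:=\prod_{\tau\in\mathcal T}Z_\tau,\qquad\mathbf E:=\prod_{a\in A}X_a(Y_1),$$

so that $\dim Z\le n_0$. Define $\Phi:\mathbf E\to Z$ by taking as its $\tau$-component $\pi_\tau Q(x_a,x_{a'})$ if $\tau=(a,a')$, and $C(x_a,x_{a'},x_{a''})$ if $\tau=(a,a',a'')$. We check the hypotheses of Lemma 5.

A closed subspace of $\mathbf E$ of codimension at most $2n_0$ is defined by at most $2n_0$ continuous linear forms. Restrict each form to each factor, extend these restrictions to $X$ by the Hahn–Banach theorem, and let $Y$ be their common kernel in $Y_1$. Then $Y$ satisfies (6), and the given subspace contains $\prod_aX_a(Y)$.

If (b) fails, then $\nu\Phi_3$ vanishes on such a product for some $\nu\ne0$. Separating the multihomogeneous components and polarizing, we see that each $\nu_\tau$ vanishes on $S_\tau(Y)=S_\tau$. This is a contradiction.

If (a) fails, then $\mu\Phi_2\ge0$ on such a product for some $\mu\ne0$. For $\tau=(a,a)\in\mathcal T$, the linear form $\mu_\tau\pi_\tau$ on $S_\tau$ extends to a form on $\mathbb R^p$ that annihilates $V_a=W_Y(2a)$. The family $(X_a(Y))$ is balanced, so $\mu\Phi_2$ vanishes on the factor $X_a(Y)$. It vanishes on the remaining factors by definition. Being nonnegative, it vanishes on the whole product. As before, (6) gives $\mu=0$, a contradiction.

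Thus $\Phi$ has a continuous right inverse $z\mapsto(x_a(z))_{a\in A}$ near $0$. Fix $\delta>0$ such that this map and $u$ are defined on

$$K:=\{(z,z')\in Z\times W^\perp:|z|\le\delta,\ |z'|\le\delta\}.$$

For $(a,a)\in\mathcal T$ we have $w_a(z):=Q(x_a(z))-z_{(a,a)}\in V_a$.

*Step 4: the scales.* For $t>0$ and $R>1$ put

$$\rho_a:=t^aR^{a^2+5}\qquad(1\le a\le2).$$

For a type $\tau$, let $\rho_\tau$ be the product of the $\rho_a$ over its entries, multiplied by the number of distinct orderings of these entries. Write $\alpha\ll\beta$ when $\lim_{R\to\infty}\limsup_{t\to0_+}\alpha/\beta=0$. For $a\le m/2$ we have

$$\rho_a^2\ll\rho_\tau\qquad\text{if }|\tau|\le2a\text{ and }\tau\ne(a,a). \tag{7}$$

If $|\tau|<2a$, this follows from the powers of $t$. If $|\tau|=2a$, it follows from the powers of $R$: for a pair, use the strict convexity of $a\mapsto a^2$; for a triple, the exponent of $R$ is at least $18>2a^2+10$. Since $\mathcal T$ is finite, we can choose $\beta>0$ so small that $\sigma:=R^\beta\rho_{m/2}^2$ satisfies

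$$\rho_{m/2}^2\ll\sigma\ll\rho_\tau\qquad(\tau\in\mathcal T). \tag{8}$$

Define $\Lambda:Z\to W$ by $\Lambda z:=\sum_\tau\rho_\tau z_\tau$. Since $S_{(a,a)}\subset Z_{(a,a)}+V_a$, induction on $a$ shows that $V_a$ is spanned by the $Z_\tau$ with $|\tau|\le2a$ and $\tau\ne(a,a)$. Likewise $W$ is spanned by all the $Z_\tau$. By (7) and (8), there are linear maps $J_a:V_a\to Z$ and $J:W\to Z$, depending on $(t,R)$, such that

$$\Lambda J_aw=\rho_a^2w,\qquad\Lambda Jw=\sigma w,\qquad\|J_a\|\ll1,\qquad\|J\|\ll1.$$

*Step 5: a fixed point.* For $(z,z')\in K$ put

$$x:=\sum_{a\in A}\rho_ax_a(z)+\sqrt\sigma\,u(z').$$

For fixed $R$ we have $\|x\|=O(t)$, uniformly on $K$. In the expansion of $P(x)$, the terms $Q(x_a,u)$ vanish by the definition of $Y_1$. The cubic terms containing $u$ are $O(t^{2+m/2})$, hence $o(t^m)$ because $m<4$. The types of weight greater than $m$ contribute $o(t^m)$, as does $G-P$. The type $(m/2,m/2)$, if present, is controlled by (8). Therefore

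$$G(x)=\Lambda z+\sum_{(a,a)\in\mathcal T}\rho_a^2w_a(z)+\sigma\big(Q(u(z'))+\eta\big),$$

where $\eta$ is continuous in $(z,z')$ and $\sup_K|\eta|\ll1$.

Let $|y|\le\delta/2$. We have $G(x)=\sigma y$ as soon as

$$z=J(I-\pi)\big(y-\eta-Q(u(z'))\big)-\sum_{(a,a)\in\mathcal T}J_aw_a(z),\qquad z'=\pi(y-\eta).$$

Fix $R$ large. For all small $t$, uniformly in $y$, the right-hand sides define a continuous map from $K$ into itself. Brouwer's theorem gives a solution. Since $\sigma$ is now a constant multiple of $t^m$ and $\|x\|=O(t)$, assertion (I) follows. ∎

*Remark.* Under (II), the restriction of $G$ to a finite dimensional subspace of $Y$ is never open of order $m$. Indeed, (4) excludes $G(x)=-c\rho^m\lambda$ with $\|x\|\le\rho$ when $\rho$ is small. In this sense the alternative is exact at every real order in $[3,4[$.

## 5. Application to mathematical programming

On a normed space $X$, consider the problem

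$$(\mathcal P)\qquad\text{minimize }f(x)\quad\text{subject to}\quad g_i(x)\le0\ \ (1\le i\le l),\quad g_i(x)=0\ \ (l<i\le k).$$

We study the feasible point $0$. After subtracting $f(0)$ and dropping inactive constraints, the map $F:=(f,g_1,\dots,g_k)$ satisfies $F(0)=0$. We assume that $F$ is four times Fréchet differentiable at $0$. All derivatives below are taken at $0$. Put

$$\begin{aligned}D_0&:=\{y\in\mathbb R^{k+1}:y_i\le0\text{ for }0\le i\le l,\ \ y_i=0\text{ for }i>l\},\\ D_1&:=D_0+F'(X),\qquad\operatorname{res}(x):=\operatorname{dist}(F(x),D_1).\end{aligned}$$

A *multiplier* is a unit vector $\lambda$ that is nonpositive on $D_1$. This is the Fritz John condition: $\lambda_0,\dots,\lambda_l\ge0$ and $\lambda F'=0$. The associated Lagrangian is $L:=\lambda F$.

We call $0$ a *minimizer up to order $m$* if $f(x)\ge-o(\|x\|^m)$ as $x\to0$ in the feasible set. A local minimizer has this property for every $m$.

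**Theorem 7.** *Let $F$ be four times differentiable at $0$, and let $0$ be a minimizer of $(\mathcal P)$ up to order $m\in[3,4[$. Then there are a multiplier $\lambda$ and a closed subspace $Y\subset\ker F'$, of codimension at most $2^{24(k+1)}$ in $X$, with the following properties.*

(a) *The form $L''$ has index at most $k$ on $\ker F'$ and is nonnegative on $Y$.*

(b) *For every finite dimensional subspace $E\subset Y$ and every $\varepsilon>0$,*

$$L(x)\ge-\varepsilon\operatorname{res}(x)-\varepsilon\|x\|^m\qquad\text{for }x\in E\text{ near }0. \tag{9}$$

(c) *If $m\ge4-2^{-k}$, then for all such $E$ and $\varepsilon$ there is $c>0$ such that, for $x\in E$ near $0$,*

$$|L'''(x,x,x)|\le\varepsilon\operatorname{res}(x)+c\|x\|^4, \tag{10}$$

$$L(x)\ge-\varepsilon\operatorname{res}(x)-c\|x\|^4. \tag{11}$$

*In particular, every local minimizer admits a pair $(\lambda,Y)$ satisfying* (a), (10), *and* (11).

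*Proof.* Let $p:=k+1$. The cone $D_1$ is generated by $n\le3p$ vectors $d_j=y_j-F'w_j$, with $y_j\in D_0$ and $w_j\in X$. On $\widehat X:=\ker F'\times(\ell_2)^n$ define

$$G(x,s):=F\Big(x+\sum_j|s_j|^2w_j\Big)-\sum_j|s_j|^2y_j.$$

Then $G=Q+C+O(\|(x,s)\|^4)$, where the quadratic and cubic parts are

$$Q(x,s)=\tfrac12F''(x,x)-\sum_j|s_j|^2d_j,\qquad C(x,s)=\tfrac16F'''(x,x,x)+\sum_j|s_j|^2F''(x,w_j).$$

Suppose $G$ were open of order $m$. Solving $G(x,s)=(-c\rho^m,0,\dots,0)$ would give feasible points of norm $O(\rho)$ at which $f\le-c\rho^m$, contrary to the hypothesis. So alternative (II) of Theorem 6 holds, with some $\lambda$ and $\widehat Y$. Since $\operatorname{ind}\lambda Q\le k$, we have $\lambda d_j\le0$ for all $j$. Thus $\lambda$ is a multiplier. Put

$$Y:=\{x\in\ker F':(x,0)\in\widehat Y,\ F''(x,w_j)=0\text{ for all }j\}.$$

Its codimension is at most $p+2^{23p}+3p^2\le2^{24p}$, and (a) holds.

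As $\widehat Y$ has finite codimension, it contains a unit vector $b_j$ of the $j$th factor $\ell_2$, for each $j$. Given $E$, the space $\widehat E:=E\times\prod_j\mathbb Rb_j$ is then a finite dimensional subspace of $\widehat Y$.

For $x\in E$, let $d$ be the projection of $F(x)$ onto $D_1$. Then $|d|\le|F(x)|=O(\|x\|^2)$. By Carathéodory's theorem, $d$ is a nonnegative combination of linearly independent generators. Hence $d=\sum_j\alpha_j^2d_j$ with $\alpha_j=O(\|x\|)$. For $s_j:=\alpha_jb_j$ we obtain

$$\|(x,s)\|=O(\|x\|),\qquad C(x,s)=\tfrac16F'''(x,x,x),\qquad|P(x,s)|\le\operatorname{res}(x)+O(\|x\|^4).$$

Applied on $\widehat E$, inequality (4) bounds $|L'''(x,x,x)|$ near $0$ by an arbitrarily small multiple of $\operatorname{res}(x)+\|x\|^m$. When $m\ge4-2^{-k}$, inequality (5) gives (10). Finally, (a) yields

$$L(x)\ge\tfrac16L'''(x,x,x)-O(\|x\|^4)\qquad(x\in Y),$$

and (9) and (11) follow. ∎

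The first assertion of the next corollary is a formulation in the spirit of [17], with no prescribed order. The second makes explicit the condition of order $7/2$.

**Corollary 8.** *Let $0$ be a local minimizer of $(\mathcal P)$, and let $(\lambda,Y)$ be as in Theorem 7*(c).

(a) *Let $x_n\to0$ in a finite dimensional subspace of $Y$, and let $s_n>0$ satisfy $\|x_n\|^4/s_n\to0$. If $F(x_n)/s_n\to y$, then $\lambda y\ge0$.*

(b) *Let $v,w\in Y$ be such that $F''(v,v)$, $F''(v,w)$, and $3F''(w,w)+F'''(v,v,v)$ lie in $D_1$. Then $L'''(v,v,v)=L'''(v,v,w)=0$.*

*Proof.* For (a), divide (11) by $s_n$, use $\operatorname{res}\le|F|$, and let first $n\to\infty$ and then $\varepsilon\to0$. For (b), the arc $x(t):=tv+t^{3/2}w$ satisfies $\operatorname{res}(x(t))=O(t^{7/2})$. By (10), $L'''(x(t),x(t),x(t))=o(t^{7/2})$. ∎

Conversely, on the subspace where it holds, (11) is as much as the derivatives of order at most three can tell.

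**Proposition 9.** *Let $\lambda$ be a multiplier satisfying (11) with $\varepsilon=1/2$ on a finite dimensional subspace $E$, endowed with a Euclidean norm. For $b$ large enough, $0$ is a strict local minimizer on $E$ of the problem with data $\widetilde F(x):=F(x)+b|x|^4\lambda$.*

*Proof.* We may write (11) with the Euclidean norm. If $x\in E$ is small and $\widetilde F(x)\in D_0$, then $\operatorname{res}(x)\le b|x|^4$. Hence $0\ge\lambda\widetilde F(x)\ge(b/2-c)|x|^4$, which forces $x=0$ when $b>2c$. ∎

We now show that the exponents in Theorem 7 are sharp and that the residual is needed. All constraints in the examples are equalities.

*Example 1 (no rule of order four).* On $\ell_2\times\ell_2$ let

$$f(y,z):=4|y|^2|z|^2-|y|^4-|z|^4,\qquad g(y,z):=|y|^4-|z|^4.$$

On the feasible set $f=2|y|^4=2|z|^4$, so $0$ is a strict global minimizer. A subspace $Y$ of finite codimension contains unit vectors $(y,0)$ and $(0,z)$. At these vectors and at their sum, $F$ takes the values $(-1,1)$, $(-1,-1)$, and $(2,0)$. These values span $\mathbb R^2$ and add up to zero. So for every $\lambda\ne0$, one of the three vectors, say $v$, satisfies $\lambda F(v)<0$. Since $F(tv)=t^4F(v)$, inequality (9) fails for small $\varepsilon$ whenever $m\ge4$. The same argument applies in $\mathbb R^n\times\mathbb R^n$ to every subspace of codimension less than $n$.

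For the next two examples, put $\phi(y,z):=\sum_iy_iz_i^2$ for $y,z\in\ell_2$, so that $|\phi(y,z)|\le|y||z|^2$.

Every subspace $H\subset\ell_2$ of finite codimension contains a vector $e$ with $\phi(e,e)\ne0$. Otherwise, by polarization, $(e_i^2)_i\in H^\perp$ for all $e\in H$. This is impossible, because $H$ contains infinitely many nonzero vectors with disjoint supports. After scaling, $\phi(e,e)=|e|^2>0$. Given a subspace $Y$ of finite codimension in a finite power of $\ell_2$, we can thus choose such an $e$ whose copy in each factor lies in $Y$.

*Example 2 (the order $4-2^{-k}$).* Let $x=(y_0,\dots,y_k)\in(\ell_2)^{k+1}$ and

$$g_j(x):=|y_j|^2-\phi(y_{j-1},y_0)\quad(1\le j\le k),\qquad f(x):=-\phi(y_k,y_0).$$

Put $a_j:=2-2^{-j}$, so that $2a_j=a_{j-1}+2$. On the feasible set, induction gives $|y_j|\le|y_0|^{a_j}$, and hence $|f(x)|\le|y_0|^{4-2^{-k}}$. Thus $0$ is a minimizer up to every order $m<4-2^{-k}$.

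Let $Y$ have finite codimension, and choose $e$ as above. For $0\le j\le k$, consider the two arcs in $Y$ given by

$$y_i=t^{a_i}e\ \ (i<j),\qquad y_j=\pm t^{a_j}e,\qquad y_i=0\ \ (i>j).$$

Their norm is of order $t$. With the convention $g_{k+1}:=f$, the only nonzero component of $F$ along them is $g_{j+1}=\mp t^{4-2^{-j}}|e|^2$. So (9) with $m=4-2^{-k}$, and a fortiori (11), would force every component of $\lambda$ to vanish. The threshold in Theorem 7(c) therefore cannot be lowered. Since $F$ is not open of any order below $4-2^{-k}$, the threshold in Theorem 6 cannot be lowered either.

*Example 3 (the residual).* On $(\ell_2)^3$ let

$$f(y,z,w):=|y|^2+|z|^4+\phi(w,w),\qquad g(y,z,w):=\langle y,z\rangle+|w|^2.$$

At feasible points, $|w|^3\le(|y||z|)^{3/2}\le\frac34|y|^2+\frac14|z|^6$. Hence $0$ is a strict local minimizer. Let $Y$ have finite codimension, and choose $e$ as above. Nonnegativity of $L''$ on the plane $\mathbb Re\times\mathbb Re\times\{0\}$ forces $\lambda=(1,0)$. But then $L(0,0,-te)=-t^3|e|^2$. So the residual cannot be removed from (11).

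## 6. Conclusion

The rules of [6], [15], and [17] apply to a given variation and let the multiplier depend on it. Theorem 7 discards a bounded number of dimensions and then uses one multiplier for all remaining finite dimensional variations of order below four. Its part (a) is an index bound of the kind found in [2, 4]. Compared with [8, 9], Theorem 6 applies to maps with any finite number of components, assumes no regular zero or regular differential, and covers non-integer orders. On the other hand, [9] treats every integer order in corank one, whereas Example 1 shows that our rule stops at four in corank two.

The orders of [17] that are not integers are indispensable here. In Example 2 the conditions (9) can be met at every order in $[3,4-2^{-k}[$, while optimality is refuted by a feasible arc with the exponents $1,\frac32,\frac74,\dots,2-2^{-k}$. No fixed order below four can replace (11) for all $k$.

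Two parts of the proof have analogues elsewhere. Passing to subspaces until certain ranks stabilize is akin to the regularization of systems of forms in [3, 18]. Dyadic exponents produced by chains of semidefinite forms appear in Sturm's error bounds [19]. The new ingredients are the balanced families, their reduction to finitely many weights, and their realization by actual variations in section 4.

We leave two questions open. Our bound on the codimension is exponential in $k$, so the conditions beyond the second order are informative only in large or infinite dimension; we do not know whether a polynomial bound holds. Nor do we know whether, in infinite dimension, the constant and the neighborhood in (11) can be chosen independently of $E$.

## References

[1] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, Berlin, 2004.

[2] A. A. Agrachev and A. V. Sarychev, *Abnormal sub-Riemannian geodesics: Morse index and rigidity*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 13 (1996), pp. 635–690.

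[3] T. Ananyan and M. Hochster, *Small subalgebras of polynomial rings and Stillman's conjecture*, J. Amer. Math. Soc., 33 (2020), pp. 291–309.

[4] A. V. Arutyunov, *Second-order conditions in extremal problems. The abnormal points*, Trans. Amer. Math. Soc., 350 (1998), pp. 4341–4365.

[5] A. V. Arutyunov, *Smooth abnormal problems in extremum theory and analysis*, Russian Math. Surveys, 67 (2012), pp. 403–457.

[6] E. R. Avakov, *Necessary conditions for an extremum for smooth abnormal problems with constraints of equality and inequality type*, Mat. Zametki, 45 (1989), pp. 3–11.

[7] B. J. Birch, *Homogeneous forms of odd degree in a large number of variables*, Mathematika, 4 (1957), pp. 102–105.

[8] F. Boarotto, R. Monti, and F. Palmurella, *Third order open mapping theorems and applications to the end-point map*, arXiv:1907.11016.

[9] F. Boarotto, R. Monti, and A. Socionovo, *Higher order Goh conditions for singular extremals of corank 1*, arXiv:2202.00300.

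[10] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[11] H. Davenport, *Cubic forms in sixteen variables*, Proc. Roy. Soc. London Ser. A, 272 (1963), pp. 285–303.

[12] J.-P. Dedieu, *Third- and fourth-order optimality conditions in optimization*, Optimization, 33 (1995), pp. 97–105.

[13] J.-P. Dedieu and R. Janin, *A propos des conditions d'optimalité d'ordre trois et quatre pour une fonction de plusieurs variables*, manuscript, 1995.

[14] M. W. Hirsch, *Differential Topology*, Springer, New York, 1976.

[15] K. H. Hoffmann and H. J. Kornstaedt, *Higher-order necessary conditions in abstract mathematical programming*, J. Optim. Theory Appl., 26 (1978), pp. 533–568.

[16] U. Ledzewicz and H. Schättler, *A high-order generalization of the Lyusternik theorem*, Nonlinear Anal., 34 (1998), pp. 793–815.

[17] J.-P. Penot, *Higher-order optimality conditions and higher-order tangent sets*, SIAM J. Optim., 27 (2017), pp. 2508–2527.

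[18] W. M. Schmidt, *The density of integer points on homogeneous varieties*, Acta Math., 154 (1985), pp. 243–296.

[19] J. F. Sturm, *Error bounds for linear matrix inequalities*, SIAM J. Optim., 10 (2000), pp. 1228–1248.
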